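\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{fact}{Fact}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\poly}{\mathrm{poly}}

\title{SHAP values without queries:\\ sparse Fourier transforms from random examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor on $n$ binary features with $k$ nonzero Fourier coefficients has closed-form SHAP values. Finding the coefficients efficiently, however, has required querying the predictor at designed inputs. From random examples, the best known running time was $\poly(n,2^k)$, even for randomly perturbed coefficients. We remove the exponential dependence on $k$, for frequencies of any degree. If the coefficients are fixed-point numbers whose last $O(\log k)$ bits are random, we recover the predictor exactly from noiseless random examples in time $n^{O(\log\log k)}\poly(k)$. If they are perturbed real numbers and the outputs have polynomially many bits, the time is $\poly(n,k)$. For worst-case fixed-point coefficients it is $n^{O(\log k)}$, and an exponent of smaller order would be a breakthrough for learning juntas. Our algorithms learn the predictor one output bit at a time, starting from the least significant. As a result, exact SHAP values for every instance and every background dataset can be computed from a log of past predictions.
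\end{abstract}

\section{Introduction}

Explanations of a model are often needed by people who do not control it, such as auditors and regulators. SHAP values \cite{LL} are poorly suited to this situation. They are defined through the model's outputs on artificial inputs, which splice the explained instance with background points. The owner of the model may refuse to evaluate such inputs, or may recognize them and answer differently \cite{Slack}. An auditor may have only a \emph{log}: inputs that occurred naturally, together with the predictions made on them.

Gorji, Amrollahi and Krause \cite{GAK} showed that a predictor $h:\{0,1\}^n\to\mathbb{R}$ with $k$ nonzero Fourier coefficients can be explained exactly and cheaply once these coefficients are known. The second stage of their method \textsc{FourierShap} never calls the model. Its first stage, a sparse Walsh--Hadamard transform, queries the model on designed inputs. So their method would work from a log if the sparse transform could be computed from random examples.

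This is a long-standing problem in its own right. Polynomially many examples determine $h$, but the compressed sensing algorithms that achieve this enumerate all candidate frequencies \cite{SK,NS}. Kocaoglu, Shanmugam, Dimakis and Klivans \cite{KSDK} obtained time $\poly(n,2^k)$ when the coefficients are randomly perturbed. This is polynomial only for $k=O(\log n)$, and to our knowledge it has not been improved.

\textbf{Our contributions:} We give three algorithms that recover the Fourier representation from noiseless random examples. None of them restricts the degree. The input distribution may be unknown and correlated, as long as no feature is almost determined by the preceding ones. For constant failure probability, and up to factors polynomial in the length of the outputs, the guarantees are as follows.
\begin{itemize}
\item For arbitrary frequencies and fixed-point amplitudes whose last $O(\log k)$ bits are random, the time is $n^{O(\log\log k)}\poly(k)$ (Theorem~\ref{thm:main}). This is our main result. It applies when each output has only $O(\log k)$ bits.
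\item For arbitrary frequencies and perturbed real amplitudes, which is the smoothed model of \cite{KSDK}, the time is $\poly(n,k)$ (Theorem~\ref{thm:real}).
\item For arbitrary fixed-point amplitudes, the time is $n^{O(\log k)}$. It becomes polynomial if $k=\poly(n)$ and the frequencies are slightly perturbed (Theorem~\ref{thm:worst}).
\end{itemize}
Our starting point is that a Fourier basis function of any degree has degree less than $j$ \emph{modulo $2^j$}. The lowest bits of $h$ are therefore easy to learn. The difficulty is that regression for the $j$-th bit has about $n^j$ unknowns. We prove that, for most amplitudes, the bits already learned supply a short list of features that suffices for the next bit. The proof combines a theorem from additive combinatorics with modulus-amplifying polynomials. Appendix~\ref{app:related} discusses earlier work and the origin of these tools.

\section{Background}
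We recall the closed form for SHAP values, describe Fourier representations modulo powers of two, and define our model of a log. Throughout, $n,k\ge2$ and $0<\delta\le 1/2$.

\subsection{Shapley values}
Fix an instance $x^*\in\{0,1\}^n$ and a background dataset $\mathcal D\subseteq\{0,1\}^n$. The interventional SHAP value of feature $i$ is
\[
\phi_i^h=\frac1n\sum_{S\subseteq[n]\setminus\{i\}}\frac{v(S\cup\{i\})-v(S)}{\binom{n-1}{|S|}},
\qquad v(S)=\frac1{|\mathcal D|}\sum_{x\in\mathcal D}h(x^*_S,x_{[n]\setminus S}).
\]
Let $\Psi_f(x)=(-1)^{\langle f,x\rangle}$ for $f\in\{0,1\}^n$. Our predictor is \emph{$k$-sparse}:
\[
h=\sum_{f\in F}c_f\Psi_f,\qquad 1\le|F|\le k.
\]
We call $f\in F$ a \emph{frequency} and $c_f$ its \emph{amplitude}. With $T(f,x)=\{l: f_l=1,\ x_l\ne x_l^*\}$, the formula of \cite{GAK} reads
\begin{equation}\label{eq:shap}
\phi_i^h=\frac1{|\mathcal D|}\sum_{x\in\mathcal D}\ \sum_{f\in F:\ i\in T(f,x)}c_f\,\frac{\Psi_f(x^*)-\Psi_f(x)}{|T(f,x)|}.
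\end{equation}
It gives all $n$ values in $O(n|\mathcal D|k)$ arithmetic operations.

\subsection{Fourier representations modulo powers of two}
Fixed-point amplitudes become integers after a known rescaling, so we treat them as integers. Let $\nu(c)$ be the exponent of the largest power of two dividing $c$, with $\nu(0)=\infty$.

An integer-valued function on the cube is a unique integer combination of the monomials $x^S=\prod_{i\in S}x_i$. By M\"obius inversion, two such functions are congruent modulo $m$ at every point if and only if their coefficients are congruent. Thus the \emph{degree modulo $m$} is well defined. Expanding $\Psi_f(x)=\prod_i(1-2f_ix_i)$ gives
\begin{equation}\label{eq:expand}
\Psi_f(x)=\sum_{S\subseteq[n]}(-2)^{|S|}f^Sx^S .
\end{equation}
In particular, $c\Psi_f$ has degree less than $j-\nu(c)$ modulo $2^j$, and vanishes modulo $2^j$ if $\nu(c)\ge j$.

The \emph{shifts} of $g$ are the functions $x\mapsto g(x\oplus y)$, where $\oplus$ is addition modulo two. A \emph{filter} is a function $q:\{0,1\}^n\to\Z$. It acts by $(q*g)(x)=\sum_yq(y)g(x\oplus y)$. Filters commute, and
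\[
q*\Psi_f=\widehat q(f)\Psi_f,\qquad \widehat{q*q'}=\widehat q\,\widehat{q'},\qquad\text{where }\ \widehat q(f)=\sum_yq(y)\Psi_f(y).
\]
The next proposition collects standard facts.

\begin{proposition}\label{prop:isolate}
Let $E\subseteq\{0,1\}^n$ be nonempty and $r=\lfloor\log_2|E|\rfloor$.
\begin{enumerate}
\item[(a)] Every function $E\to\Z$ is the restriction of an integer polynomial of degree at most $r$.
\item[(b)] For every $f\in E$ there is a filter $q$ with $\widehat q(f)=2^r$ and $\widehat q=0$ on $E\setminus\{f\}$.
\item[(c)] An integer-valued function with all frequencies in $E$ has amplitudes in $2^{-r}\Z$, and has degree less than $j+r$ modulo $2^j$.
\end{enumerate}
(Proof in Appendix~\ref{app:props})
\end{proposition}

\subsection{Logged predictions}
A log consists of examples $(x,h(x))$, with inputs drawn independently from an unknown distribution $\mu$. We assume that for a known constant $p>0$,
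\[
p\le\Pr_\mu[x_i=1\mid x_1,\dots,x_{i-1}]\le1-p\qquad\text{for all }i\text{ and all }x_1,\dots,x_{i-1}.
\]
These are the sources of Santha and Vazirani \cite{SV}. They include the uniform distribution, product distributions with biases bounded away from $0$ and $1$, and Ising models of bounded degree with bounded parameters. The exponents in our running times depend on $p$.

\begin{proposition}\label{prop:detect}
Let $g$ be integer-valued and not identically zero modulo $2^j$, and let $\theta=\Pr_\mu[g(x)\not\equiv0 \bmod 2^j]$.
(a) If $g$ has degree at most $d$ modulo $2^j$, then $\theta\ge p^d$.
(b) If $g$ is $K$-sparse, then $\theta\ge p^{\log_2K}$.
(Proof in Appendix~\ref{app:props})
\end{proposition}

Let $V$ be the rational span of $\{\Psi_f:f\in F\}$, and let $\Lambda$ be the set of integer-valued functions in $V$. It is a lattice of rank at most $k$ and is closed under shifts. We call $X\subseteq\{0,1\}^n$ a \emph{test set} if every $g\in\Lambda$ that is even on $X$ is even everywhere. Dividing by two repeatedly, we see that two elements of $\Lambda$ that agree modulo $2^j$ on a test set agree modulo $2^j$ everywhere. In particular, an element of $V$ is determined by its values on $X$. By Proposition~\ref{prop:detect}(b) and a union bound over $\Lambda/2\Lambda$, a sample of $\poly(k)\log(1/\eta)$ inputs is a test set with probability at least $1-\eta$.

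\section{Most sparse predictors expose their frequencies in their lowest bits}

In the worst case, basis functions can hide each other. If $F$ is an affine subspace of dimension $\ell$ and all amplitudes equal $1$, then $h\equiv0$ modulo $2^\ell$. The last $\ell$ bits of the output then say nothing about which subspace it is. We show that randomness in either the amplitudes or the frequencies limits such cancellation.

\subsection{Random amplitudes}
Let $M_j(h)$ be the set of integer combinations of shifts of $h$, reduced modulo $2^j$. It depends only on the last $j$ bits of $h$.

\begin{lemma}\label{lem:key}
For every $0<\alpha\le1/4$ there is an integer $\lambda=O(\log\log(1/\alpha))$, $\lambda\ge0$, with the following property. Let $F$ be arbitrary, $f\in F$ and $1\le a\le j$. If the amplitudes are independent and uniform modulo $2^j$, then
\[
\Pr\Big[\,j-\nu(c_f)>5(a-1)+\lambda\ \text{ and }\ 2^{j-a}\Psi_f\notin M_j(h)\Big]\le\alpha .
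\]
(Proof in Appendix~\ref{app:key})
\end{lemma}

Call $j-\nu(c_f)$ the \emph{age} of $f$. When positive, it is the number of bits among the last $j$ to which $f$ can contribute. The lemma says that once the age exceeds $\lambda$, some combination of shifts of $h$ isolates $\Psi_f$, to a precision of about one fifth of the excess. The parameter $\lambda$ does not depend on $n$ or $F$, and a union bound over $k$ frequencies only raises it to $O(\log\log k)$.

The reason is that failure is approximately additive. If $f$ is hidden for several amplitude vectors, then it is hidden, to a lesser extent, for their sum. If a fraction $\alpha$ of all vectors failed, then a signed sum of five of them would have only $\mathrm{polylog}(1/\alpha)$ nonzero entries. So few frequencies cannot hide each other.

\subsection{Random frequencies}
Call $F$ \emph{$r$-independent} if the vectors $\mathbf v(f)=(f^S)_{|S|\le r}$, for $f\in F$, are linearly independent over $\F_2$. By Proposition~\ref{prop:isolate}(a), every $F$ is $\lfloor\log_2k\rfloor$-independent. After a small perturbation, a much smaller $r$ works.

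\begin{proposition}\label{prop:random}
Let $r\ge1$, $m=\lfloor n/r\rfloor$ and $k\le(m/2)^r$. Take any $k$ frequencies and flip each of their bits independently with probability $\rho\le1/2$. The resulting frequencies are distinct and $r$-independent with probability at least $1-kr(1-\rho)^{m/2}$. (Proof in Appendix~\ref{app:props})
\end{proposition}

\section{Computing SHAP values from logged predictions}

Lemma~\ref{lem:key} extracts from $j$ known bits a coarse copy of each old enough basis function. To predict bit $j+1$ we need a copy that is more than five times as precise. We obtain it from the fact that $\Psi_f$ takes only the values $\pm1$. Consider
\begin{equation}\label{eq:Q}
Q(y)=693\int_0^y(1-t^2)^5\,dt=693y-1155y^3+1386y^5-990y^7+385y^9-63y^{11}.
\end{equation}
We have $Q(\pm1)=\pm2^8$, and $Q'$ vanishes to order five at $\pm1$. Hence $(y\mp1)^6$ divides $Q(y)\mp2^8$ in $\Z[y]$. For integers $y$ and $\epsilon\in\{\pm1\}$, this gives
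\begin{equation}\label{eq:amp}
y\equiv\epsilon\pmod{2^a}\quad\Longrightarrow\quad Q(y)\equiv2^8\epsilon\pmod{2^{6a}}.
\end{equation}
We do not know which combination of shifts approximates $\Psi_f$. However, $Q$ has constant degree, so we can list all the products that could appear when $Q$ is applied to any combination.

\begin{lemma}\label{lem:lift}
Let $j\ge1$ and let a test set $X$ be given. Suppose we can evaluate $g_1,\dots,g_N\in\Lambda$ modulo $2^j$ at any point, and let $M$ be the span of their shifts modulo $2^j$. With $\poly(n,k,j,N,|X|)$ time and evaluations, one can construct a list $\mathcal L$ of $\poly(k,j)$ integer polynomials of degree at most $j$ such that:
\begin{enumerate}
\item[(a)] Each member of $\mathcal L$ can be evaluated in time $\poly(n,k,j)$, without further access to $g_1,\dots,g_N$.
\item[(b)] Let $1\le a\le j$ and $c\in\Z$. If $2^{j-a}\Psi_f\in M$ and $\nu(c)+6a\ge j+9$, then $2^8c\Psi_f$ is an integer combination of $\mathcal L$ modulo $2^{j+9}$.
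\end{enumerate}
(Proof in Appendix~\ref{app:lift})
\end{lemma}

Our algorithm, \textsc{BitLift}, uses the parameters
\[
s=\lceil\log_2(4k^2/\delta)\rceil,\qquad b=2s+1,\qquad d=6\lambda+45,
\]
where $\lambda$ comes from Lemma~\ref{lem:key} with $\alpha=\delta/(4kb^2)$. It starts from $h\bmod2$, which is constant and can be read from one example. For $j=1,\dots,b-1$ it performs two steps.
\begin{enumerate}
\item Apply Lemma~\ref{lem:lift} to $h\bmod2^j$, and add all monomials of degree at most $\min(d,j)$ to the list.
\item On fresh examples, solve a linear system modulo $2^{j+9}$ that expresses $2^8h$ through the list. This yields $h\bmod2^{j+1}$.
\end{enumerate}
At the end it can answer its own queries to $h\bmod2^b$. It finds $F$ by the usual hashing of frequencies, and then solves a rational linear system for the amplitudes.

\begin{theorem}\label{thm:main}
Let $F$ be any set of at most $k$ frequencies. Let the amplitudes be random integers of absolute value less than $2^B$ that are independent and uniform modulo $2^b$, where $b=O(\log(k/\delta))$ is as above. With probability at least $1-\delta$, \textsc{BitLift} outputs $F$ and all amplitudes exactly. Its running time and number of examples are at most
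\[
n^{O(\log\log(k/\delta))}\cdot\poly(k,1/\delta,B).
\]
(Proof in Appendix~\ref{app:main})
\end{theorem}

For example, an adversary may choose the frequencies and the integer amplitudes, after which each amplitude receives an independent uniform increment from $\{0,\dots,2^b-1\}$.

The factor $n^{O(\log\log(k/\delta))}$ pays for the frequencies whose age is still small. It disappears if we know the restriction of the whole space $V$ to the examples. For real amplitudes and precise outputs, lattice reduction provides this information.

\begin{theorem}\label{thm:real}
Let $F$ be any set of at most $k$ frequencies. Let the amplitudes be independent real random variables with densities at most $1/\sigma$, where $\sigma\le1$. Suppose the outputs are rounded to multiples of $2^{-\beta}$, where $\beta\ge C(k^2\log k+\log\frac1{\sigma\delta})$ for an absolute constant $C$. There is an algorithm that, with probability at least $1-\delta$, outputs $F$ exactly and each amplitude to within $k!\,2^{-\beta}$. Its running time and number of examples are polynomial in $n$, $k$, $1/\delta$ and the length of the outputs. (Proof in Appendix~\ref{app:real})
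\end{theorem}

Finally, we drop all randomness in the amplitudes. Here we decode the frequencies in increasing order of $\nu(c_f)$, so that the degree of the regression does not grow with the size of the amplitudes.

\begin{theorem}\label{thm:worst}
Let $F$ be $r$-independent for a given $r\ge1$, and let the amplitudes be arbitrary integers of absolute value less than $2^B$. Then $h$ can be recovered exactly, with probability at least $1-\delta$, using $n^{O(r)}\poly(B,\log(1/\delta))$ time and examples. In particular:
\begin{enumerate}
\item[(a)] Every $k$-sparse integer-valued $h$ with $|h|<2^B$ can be recovered in time $n^{O(\log k)}\poly(B,\log(1/\delta))$.
\item[(b)] Let $k\le n^{O(1)}$, and perturb the frequencies as in Proposition~\ref{prop:random} with $\rho\ge C(\log n)/n$, for a large enough constant $C$. With probability $1-o(1)$ over the perturbation, the time is polynomial for every choice of amplitudes.
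\end{enumerate}
(Proof in Appendix~\ref{app:worst})
\end{theorem}

A Boolean function of $\ell$ unknown variables is $2^\ell$-sparse. Replacing the bound in (a) by $n^{o(\log k)}$ would therefore learn $\ell$-juntas from uniform examples in time $n^{o(\ell)}$, which is a well-known barrier \cite{MOS,Val}. Theorems~\ref{thm:main}--\ref{thm:worst} show that, for polynomial $k$, perturbing either the amplitudes or the frequencies removes this barrier.

Substituting the recovered representation into Equation~\eqref{eq:shap} gives our application.

\begin{corollary}
In the setting of Theorem~\ref{thm:main} or~\ref{thm:worst}, the following holds with probability at least $1-\delta$ after the log has been processed once. For every instance $x^*$ and every background dataset $\mathcal D$, the exact SHAP values can be computed in $O(n|\mathcal D|k)$ operations, without any query to $h$. In the setting of Theorem~\ref{thm:real}, the same holds with error at most $2k\cdot k!\,2^{-\beta}$ in each value.
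\end{corollary}

The instance and the background need not be typical for $\mu$, and none of the inputs in the definition of $v(S)$ has to appear in the log.

\section*{Conclusions}
For most exactly sparse predictors, a sparse Fourier transform does not need designed queries. Modulo powers of two, every basis function has low degree, and the bits already learned indicate where to look for the next one. This reduces the cost of learning from random examples from exponential in $k$ to almost polynomial at logarithmic precision, and to polynomial at polynomial precision. Appendix~\ref{app:limits} describes what the results do not cover.

\begin{thebibliography}{99}\small
\bibitem{AZKK} A. Amrollahi, A. Zandieh, M. Kapralov, A. Krause. Efficiently learning Fourier sparse set functions. NeurIPS, 2019.
\bibitem{AGGS} V. Asadi, A. Golovnev, T. Gur, I. Shinkar. Worst-case to average-case reductions via additive combinatorics. STOC, 2022.
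\bibitem{BT} R. Beigel, J. Tarui. On ACC. Computational Complexity 4, 1994.
\bibitem{BBBKV} A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. J. ACM 47, 2000.
\bibitem{BC} A. Bernasconi, B. Codenotti. Spectral analysis of Boolean functions as a graph eigenvalue problem. IEEE Trans. Computers 48, 1999.
\bibitem{BCMV} A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. STOC, 2014.
\bibitem{EKPR} Y. E. Erginbas, J. S. Kang, E. Polito, K. Ramchandran. Adaptive sparse M\"obius transforms for learning polynomials. arXiv:2602.06246, 2026.
\bibitem{GOSSW} P. Gopalan, R. O'Donnell, R. Servedio, A. Shpilka, K. Wimmer. Testing Fourier dimensionality and sparsity. SIAM J. Comput. 40, 2011.
\bibitem{GAK} A. Gorji, A. Amrollahi, A. Krause. SHAP values via sparse Fourier representation. NeurIPS, 2025. arXiv:2410.06300.
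\bibitem{KST} A. Kalai, A. Samorodnitsky, S.-H. Teng. Learning and smoothed analysis. FOCS, 2009.
\bibitem{KB} R. Kannan, A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. SIAM J. Comput. 8, 1979.
\bibitem{KSDK} M. Kocaoglu, K. Shanmugam, A. Dimakis, A. Klivans. Sparse polynomial learning and graph sketching. NeurIPS, 2014. arXiv:1402.3902.
\bibitem{KP} S. Kopparty, A. Potukuchi. Syndrome decoding of Reed--Muller codes and tensor decomposition over finite fields. SODA, 2018.
\bibitem{KM} E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. SIAM J. Comput. 22, 1993.
\bibitem{LLL} A. Lenstra, H. Lenstra, L. Lov\'asz. Factoring polynomials with rational coefficients. Math. Ann. 261, 1982.
\bibitem{LL} S. Lundberg, S.-I. Lee. A unified approach to interpreting model predictions. NeurIPS, 2017.
\bibitem{MOS} E. Mossel, R. O'Donnell, R. Servedio. Learning functions of $k$ relevant variables. J. Comput. Syst. Sci. 69, 2004.
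\bibitem{NS} S. Negahban, D. Shah. Learning sparse Boolean polynomials. Allerton, 2012.
\bibitem{NgS} P. Nguyen, J. Stern. The hardness of the hidden subset sum problem and its cryptographic implications. CRYPTO, 1999.
\bibitem{San} T. Sanders. On the Bogolyubov--Ruzsa lemma. Analysis \& PDE 5, 2012.
\bibitem{SV} M. Santha, U. Vazirani. Generating quasi-random sequences from semi-random sources. J. Comput. Syst. Sci. 33, 1986.
\bibitem{SSV} R. Saptharishi, A. Shpilka, B. L. Volk. Efficiently decoding Reed--Muller codes from random errors. STOC, 2016.
\bibitem{SHV} R. Scheibler, S. Haghighatshoar, M. Vetterli. A fast Hadamard transform for signals with sublinear sparsity in the transform domain. IEEE Trans. Inf. Theory 61, 2015.
\bibitem{Slack} D. Slack, S. Hilgard, E. Jia, S. Singh, H. Lakkaraju. Fooling LIME and SHAP: adversarial attacks on post hoc explanation methods. AIES, 2020.
\bibitem{SZB} M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.
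\bibitem{SK} P. Stobbe, A. Krause. Learning Fourier sparse set functions. AISTATS, 2012.
\bibitem{Toda} S. Toda. PP is as hard as the polynomial-time hierarchy. SIAM J. Comput. 20, 1991.
\bibitem{Val} G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. J. ACM 62, 2015.
\end{thebibliography}

\appendix
\section{Relevant work}\label{app:related}

\subsection{Sparse Fourier transforms with and without queries}
With chosen queries, sparse functions are learnable in polynomial time \cite{KM,SHV,AZKK}. Recent sparse M\"obius transforms also choose their queries \cite{EKPR}. With random examples, the convex programs of \cite{SK,NS} have one variable per candidate frequency. That is $2^n$ variables in general, and about $n^d$ for degree $d$.

The closest work is \cite{KSDK}. Its algorithm collects uniform examples on which $h$ attains its maximum, and these may occur only once in $2^k$ draws. It runs in time $\poly(n,2^k)$ if the amplitudes are perturbed or positive, or if the frequencies are linearly independent. It also tolerates noise that is small compared with the gaps between values of $h$. A different approach perturbs the input distribution \cite{KST}, and handles frequencies of logarithmic degree.

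For Boolean-valued functions, sparsity $k$ implies degree at most $\log_2k$ over $\F_2$ \cite{BC}, and Gaussian elimination as in \cite{MOS} then takes time $n^{O(\log k)}$. The same reasoning, with Equation~\eqref{eq:expand}, covers integer amplitudes of size $\poly(k)$. What Theorem~\ref{thm:worst} adds is amplitudes of arbitrary size and the dependence on $r$. Proposition~\ref{prop:isolate}(c) is the integer version of the granularity of sparse Boolean functions \cite{GOSSW}.

\subsection{Origins of the tools}
Lemma~\ref{lem:key} rests on Sanders' theorem \cite{San}. Asadi et al.\ \cite{AGGS} used that theorem in worst-case to average-case reductions, to write any vector as a signed sum of four elements of a dense set plus a sparse vector. We use the same decomposition. Polynomials with property~\eqref{eq:amp} go back to \cite{Toda,BT}. The matrix representation in Lemma~\ref{lem:lift} is a multiplicity automaton, built in the manner of \cite{BBBKV}.

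The first step of Theorem~\ref{thm:real} follows the attack of Nguyen and Stern on hidden subset sums \cite{NgS}. See \cite{SZB} for lattice methods in learning from nearly noiseless labels. The decoding step in Theorem~\ref{thm:worst} is Reed--Muller syndrome decoding \cite{SSV,KP}, and Proposition~\ref{prop:random} is a binary analogue of the smoothed independence of tensor products \cite{BCMV}. We include proofs of these steps for completeness.

\section{Proofs}
We use two standard facts throughout. First, linear systems over $\Z$ or $\Z/2^j$ can be solved in polynomial time \cite{KB}. This includes finding at most $w$ generators for the solutions of a homogeneous system in $w$ unknowns.

The second is the \emph{fitting principle}. Fix a family of at most $2^N$ functions modulo $2^j$, and suppose each nonzero member is nonzero with probability at least $\theta$ under $\mu$. Draw $\lceil(N+\ln(1/\eta))/\theta\rceil$ fresh inputs. By a union bound, with probability at least $1-\eta$ no nonzero member vanishes on all of them.

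Each algorithm stops and fails if a linear system has no solution or if its time bound is exceeded.

\subsection{Proof of propositions}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:isolate}]
(a) We use induction on $|E|$. A constant suffices if $|E|=1$. Otherwise choose a coordinate $i$ that is not constant on $E$. Let $\ell(f)$ be $f_i$ or $1-f_i$, chosen so that $E_1=\{f\in E:\ell(f)=1\}$ has size at most $|E|/2$. Interpolate the given function on $E\setminus E_1$ by $u_0$ of degree at most $r$. Interpolate the remaining error on $E_1$ by $u_1$ of degree at most $r-1$. Then $u_0+\ell u_1$ works.

(b) The functions $\widehat q$ form a ring that contains $1$ and $f\mapsto 1-\Psi_f(e_i)=2f_i$. It therefore contains $2^ru$ for every integer polynomial $u$ of degree at most $r$. Apply (a) to the indicator of $f$.

(c) Let $g=\sum_{f\in E}a_f\Psi_f$ be integer-valued. With $q$ from (b), $2^ra_f=(q*g)(0)$ is an integer. By Equation~\eqref{eq:expand}, the coefficient of $x^S$ in $g$ lies in $2^{|S|-r}\Z$. It vanishes modulo $2^j$ when $|S|\ge j+r$.
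\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:detect}]
(a) We work modulo $2^j$ and use induction on the number of variables. The claim is clear when there are none. Let $g_0,g_1$ be the restrictions to $x_1=0,1$. Given $x_1$, the remaining bits satisfy the same assumption with the same $p$. If both restrictions are nonzero, apply the induction hypothesis to both. Otherwise $g=x_1g_1$ or $g=(1-x_1)g_0$. The nonzero restriction then has degree at most $d-1$, and it is selected with probability at least $p$.

(b) Write $g=2^tg'$, where $t<j$ and $g'$ is integer-valued and odd somewhere. By Proposition~\ref{prop:isolate}(c), $g'$ has degree at most $\log_2K$ modulo $2$. Apply (a) to $g'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Choose disjoint blocks $B_1,\dots,B_r$ of $m$ coordinates. The entries of $t(f)=f_{B_1}\otimes\dots\otimes f_{B_r}$ are among those of $\mathbf v(f)$. We claim that for any fixed subspace $U\subseteq(\F_2^m)^{\otimes r}$ with $\dim U<(m/2)^r$, a perturbed frequency satisfies
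\[
\Pr[t(f)\in U]\le r(1-\rho)^{m/2}.
\]
The proposition follows by taking $U$ to be the span of the other $k-1$ tensors and applying a union bound.

For $r=0$ we have $U=\{0\}$ and $t(f)=1$, so the claim holds. For $r\ge1$, let $U_a=\{z:a\otimes z\in U\}$, and call $a\in\F_2^m$ heavy if $\dim U_a\ge(m/2)^{r-1}$. For linearly independent $a_1,\dots,a_l$, the spaces $a_i\otimes U_{a_i}$ form a direct sum inside $U$. Hence the heavy vectors span a space of some dimension $l<m/2$. In this space, certain $l$ coordinates determine the other $m-l$. So $f_{B_1}$ is heavy with probability at most $(1-\rho)^{m/2}$. If it is not heavy, apply the induction hypothesis to $U_{f_{B_1}}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}
We need the following case of \cite[Theorem 1.1]{San}, obtained by taking both sets there equal to $A$ and using $|A+A|\le|A|/\alpha$.

\begin{fact}[Sanders]
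There is an absolute constant $C$ with the following property. Let $\Omega$ be a finite abelian group, let $A\subseteq\Omega$ have $|A|\ge\alpha|\Omega|$, and put $L=C\log^7(2/\alpha)$. Then $A+A-A-A$ contains a set
\[
z_*+H+\{l_1y_1+\dots+l_ty_t:\ l_i\in\Z,\ 0\le l_i\le L_i\}
\]
of size at least $2^{-L}|\Omega|$, where $H$ is a subgroup and $t\le L$.
\end{fact}

The subgroup generated by $H,y_1,\dots,y_t$ has index at most $2^L$. Each further generator from outside it at least halves the index. Hence $\Omega/H$ is generated by at most $D=\lfloor2L\rfloor$ elements. We set $\lambda=\lfloor\log_2(D+1)\rfloor$.

\begin{proof}[Proof of the lemma]
All congruences are modulo $2^j$. Condition on the residue of $c_f$, and assume that it satisfies
\begin{equation}\label{eq:old}
\nu(c_f)+5(a-1)+\lambda<j.
\end{equation}
The remaining amplitudes form a uniform element $z$ of $\Omega=(\Z/2^j)^{F\setminus\{f\}}$. Define
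\[
h_z=c_f\Psi_f+\sum_{g\in F\setminus\{f\}}z_g\Psi_g,\qquad A=\{z\in\Omega:\ 2^{j-a}\Psi_f\notin M_j(h_z)\}.
\]
We suppose that $|A|\ge\alpha|\Omega|$ and derive a contradiction.

\emph{Each $z\in A$ has a witness.} By character duality, a subgroup of $(\Z/2^j)^N$ equals its double orthogonal complement under the standard bilinear form. So there is a filter $q_z$ that is orthogonal to all shifts of $h_z$ but not to $2^{j-a}\Psi_f$. This means that
\begin{equation}\label{eq:witness}
q_z*h_z\equiv0,\qquad \nu(\widehat{q_z}(f))\le a-1 .
\end{equation}

\emph{Five elements of $A$ have a sparse signed sum.} Take $z_*$ and $H$ from the Fact, and let $\Gamma=\Omega/H$. The $\F_2$-space $\Gamma/2\Gamma$ has dimension at most $D$ and is spanned by the images of the unit vectors. Choose at most $D$ unit vectors whose images span it, indexed by $E\subseteq F\setminus\{f\}$. The subgroup $\Gamma'$ that they generate satisfies
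\[
\Gamma=\Gamma'+2\Gamma=\Gamma'+4\Gamma=\dots=\Gamma'+2^j\Gamma=\Gamma'.
\]
Thus every coset of $H$ contains a vector supported on $E$. Fix $z_0\in A$, and let $w$ be such a vector in $z_0+z_*+H$. Since $z_*+H\subseteq A+A-A-A$, we can write
\[
w=z_0+z_1+z_2-z_3-z_4\qquad\text{with }z_0,\dots,z_4\in A.
\]
The signs add up to one, so the amplitude of $f$ is preserved:
\[
h_w\equiv h_{z_0}+h_{z_1}+h_{z_2}-h_{z_3}-h_{z_4}.
\]

\emph{The contradiction.} Let $q=q_{z_0}*\dots*q_{z_4}$. Because filters commute, \eqref{eq:witness} gives $q*h_w\equiv0$ and $\nu(\widehat q(f))\le5(a-1)$. Proposition~\ref{prop:isolate}(b), applied to $E\cup\{f\}$, gives a filter $q'$ with $\widehat{q'}=0$ on $E$ and $\widehat{q'}(f)=2^r$ for some $r\le\lambda$. Therefore
\[
0\equiv q'*q*h_w\equiv2^r\,\widehat q(f)\,c_f\,\Psi_f .
\]
This requires $\lambda+5(a-1)+\nu(c_f)\ge j$, which contradicts~\eqref{eq:old}.
\end{proof}

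\subsection{Proof of Lemma~\ref{lem:lift}}\label{app:lift}
\begin{proof}
\emph{A small representation of $M$.} We build a column vector $G=(G_1,\dots,G_w)^\top$ of shifts of the given functions, starting from the empty vector. As long as some $g_l$ or some $G_l(\cdot\oplus e_i)$ lies outside the span of the entries modulo $2^j$, we append it. All these functions lie in $\Lambda$, so membership can be decided on $X$. Each addition at least doubles the span, which has at most $|\Lambda/2^j\Lambda|\le2^{jk}$ elements. Hence $w\le jk$.

When the process ends, the entries span $M$. Linear algebra on $X$ then gives integer matrices $T_i$ with $G(x\oplus e_i)\equiv T_iG(x)$ modulo $2^j$ for all $x$. Take the entries of the $T_i$, and of a vector $\gamma\equiv G(0)$, in $\{0,\dots,2^j-1\}$. Define, over the integers,
\[
\widetilde G(x)=T_1^{x_1}\cdots T_n^{x_n}\gamma .
\]
Then $\widetilde G\equiv G$ modulo $2^j$.

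\emph{The list.} Fix $1\le a\le j$. Consider the group of vectors $\theta\in(\Z/2^j)^w$ with $\theta^\top G\equiv0$ modulo $2^{j-a}$. This condition can be checked on $X$, so we can compute at most $w$ generators $\theta_l$, which we represent by integer vectors. The functions
\[
y_l=2^{a-j}\,\theta_l^\top\widetilde G
\]
are integer-valued. Take every product of between $1$ and $11$ of them, with repetitions allowed. Delete all monomials of degree greater than $j$ from its multilinear expansion, and put the result in $\mathcal L$. Doing this for every $a$ gives $|\mathcal L|\le j(jk+1)^{11}$.

\emph{Proof of (a).} A product of $m\le11$ functions $y_l$ has the form $u^\top U_1^{x_1}\cdots U_n^{x_n}u'$, where $U_i=T_i^{\otimes m}$ and $u,u'$ are explicit rational vectors. We have $U_i^{x_i}=I+x_i(U_i-I)$. So the part of degree $t$ of the product, evaluated at $x$, is the coefficient of $\tau^t$ in
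\[
u^\top\prod_{i=1}^n\big(I+\tau x_i(U_i-I)\big)\,u'.
\]
This univariate polynomial can be computed exactly in time $\poly(n,k,j)$. We add up its coefficients for $t\le j$.

\emph{Proof of (b).} Write $2^{j-a}\Psi_f\equiv\theta^\top G$ modulo $2^j$. Then $\theta$ belongs to the group above. Consequently some integer combination $y$ of the $y_l$ satisfies $y\equiv\Psi_f$ modulo $2^a$. Applying~\eqref{eq:amp} at every point, and using $\nu(c)+6a\ge j+9$, we get
\[
c\,Q(y)\equiv2^8c\,\Psi_f\pmod{2^{j+9}}.
\]
This congruence holds coefficient by coefficient, so we may delete the monomials of degree greater than $j$ on both sides. By~\eqref{eq:Q}, the left side becomes an integer combination of $\mathcal L$. By~\eqref{eq:expand}, the right side does not change modulo $2^{j+9}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first check that the usual hashing of frequencies \cite{SHV,AZKK} works modulo a power of two. Draw a uniform matrix $W\in\F_2^{n\times s}$. The map $f\mapsto W^\top f$ is injective on $F$ except with probability at most $\binom k22^{-s}\le\delta/4$.

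\begin{lemma}\label{lem:hash}
Suppose that this map is injective on $F$, and that $g=\sum_{f\in F}a_f\Psi_f\in\Lambda$ can be evaluated modulo $2^j$. Then each $2^sa_f$ is an integer. With $\poly(n,2^s,j)$ time and evaluations, one can list exactly those $f\in F$ for which $2^{s+1}a_f\not\equiv0$ modulo $2^j$.
\end{lemma}
\begin{proof}
For $w\in\F_2^s$, let
\[
S_w(x)=\sum_{u\in\F_2^s}(-1)^{\langle u,w\rangle}g(x\oplus Wu)=2^s\sum_{f\in F:\ W^\top f=w}a_f\Psi_f(x).
\]
The last sum has at most one term. If it has one, then $S_w(0)=2^sa_f$ and $S_w(e_i)=(-1)^{f_i}S_w(0)$. Keep those $w$ with $2S_w(0)\not\equiv0$. For these, $f_i=0$ if and only if $S_w(e_i)\equiv S_w(0)$.
\end{proof}

\begin{proof}[Proof of the theorem]
Apply Lemma~\ref{lem:key} to all $f\in F$ and all $1\le a\le j\le b$. Except with probability $kb^2\alpha=\delta/4$, the following holds for all of them:
\begin{equation}\label{eq:good}
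j-\nu(c_f)>5(a-1)+\lambda\quad\Longrightarrow\quad2^{j-a}\Psi_f\in M_j(h).
\end{equation}
Also, $\nu(c_f)<s$ for all $f\in F$, except with probability $k2^{-s}\le\delta/4$. Fix amplitudes with both properties. The algorithm draws one sample to serve as a test set, and one fresh sample in each of the $b-1$ rounds. We allow each sample a failure probability of $\delta/(4b)$.

Suppose that at the start of round $j$ we can evaluate $h\bmod2^j$ everywhere. Let $\mathcal L'$ be the list built in this round, including the monomials. We claim that every $2^8c_f\Psi_f$ is an integer combination of $\mathcal L'$ modulo $2^{j+9}$. Let $t=j-\nu(c_f)\le j$ be the age of $f$.
\begin{itemize}
\item Suppose $t\le d$. By~\eqref{eq:expand}, all monomials of $2^8c_f\Psi_f$ of degree greater than $t$ vanish modulo $2^{j+9}$. The others are in $\mathcal L'$.
\item Suppose $t>d=6\lambda+45$, and let $a=\lceil(t-\lambda)/5\rceil$. Then $1\le a\le j$ and $5(a-1)+\lambda<t$. By~\eqref{eq:good}, $2^{j-a}\Psi_f\in M_j(h)$. Moreover,
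\[
6a\ge t+\frac{t-6\lambda}5\ge t+9 .
\]
Thus $\nu(c_f)+6a\ge j+9$, and Lemma~\ref{lem:lift}(b) applies.
\end{itemize}
Summing over $f$, we find that $2^8h$ is a combination of $\mathcal L'$. So the linear system of round $j$ has a solution.

Consider the differences between $2^8h$ and combinations of $\mathcal L'$, modulo $2^{j+9}$. There are at most $2^{(j+9)|\mathcal L'|}$ of them, and they are fixed before the fresh sample is drawn. Each has degree at most $j$. By Proposition~\ref{prop:detect}(a) and the fitting principle, $O(p^{-b}(b|\mathcal L'|+\log(b/\delta)))$ examples ensure that every solution equals $2^8h$ modulo $2^{j+9}$ on the whole cube. Dividing by $2^8$ gives $h\bmod2^{j+1}$.

After the last round we can evaluate $h\bmod2^b$. Since $\nu(2^{s+1}c_f)\le2s<b$, Lemma~\ref{lem:hash} returns all of $F$. The amplitudes are the unique solution of the equations $\sum_fc_f\Psi_f(x)=h(x)$ for $x$ in the test set. The failure probabilities add up to at most $\delta$.

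It remains to bound the time. We have $|\mathcal L'|\le(n+1)^d+\poly(k,b)$ with $d=O(\log\log(k/\delta))$. Both $p^{-b}$ and $2^s$ are $\poly(k/\delta)$. By Lemma~\ref{lem:lift}(a), evaluating the function learned in a round does not call the functions learned in earlier rounds. The costs of the rounds therefore add, which gives the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:real}}\label{app:real}
\begin{proof}
\emph{Step 1: finding $V$ on a sample.} Let $\psi(x)=(\Psi_f(x))_{f\in F}$, so that $h(x)=\langle\psi(x),c\rangle$. Put $R=2^{k/2+1}(k+1)!$. For a fixed nonzero integer vector $z$, the variable $\langle z,c\rangle$ has density at most $1/\sigma$. There are $2^{O(k^2\log k)}$ integer vectors with $\|z\|_\infty\le(k+1)R$. For large enough $C$, a union bound shows that, except with probability $\delta/4$,
\begin{equation}\label{eq:generic}
|\langle z,c\rangle|>(k+2)R\,2^{-\beta}\qquad\text{for all integer }z\ne0\text{ with }\|z\|_\infty\le(k+1)R .
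\end{equation}
Assume this from now on.

Let $x^1,\dots,x^m$ be examples whose vectors $\psi(x^l)$ are linearly independent, so that $m\le k$. Let $x^0$ be another example, and let $y_0,\dots,y_m$ be the rounded outputs. Consider the integer lattice
\[
\Big\{\Big(u,\ 2^\beta\sum_lu_ly_l\Big):\ u\in\Z^{m+1}\Big\}.
\]
If $\psi(x^0)$ is in the span of the others, Cramer's rule gives a nonzero integer relation $\sum_lu_l\psi(x^l)=0$ with $\|u\|_\infty\le k!$. The corresponding lattice vector has length at most $\|u\|_2+\|u\|_1\le2(k+1)!$. In rank at most $k+1$, the LLL algorithm \cite{LLL} finds in polynomial time a nonzero vector at most $2^{k/2}$ times as long as the shortest. So it finds one of length at most $R$.

Conversely, take any lattice vector of length at most $R$, and put $z=\sum_lu_l\psi(x^l)$. Then $\|z\|_\infty\le(k+1)R$ and $|\langle z,c\rangle|\le(k+2)R\,2^{-\beta}$. By~\eqref{eq:generic}, $z=0$. We can therefore decide whether $\psi(x^0)$ is in the span, and find its coefficients if it is.

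By scanning any sample $Y$ in this way, we select a basis among the vectors $\psi(x)$, $x\in Y$, and express all of them in this basis. The resulting coefficient matrix has the same column space as $(\Psi_f(x))_{x\in Y,f\in F}$, namely $V|_Y$. From it we compute a basis of $V|_Y\cap\Z^Y$.

If $Y$ contains a test set, this lattice and $\Lambda|_Y$ have the same reduction modulo every power of two. Indeed, let $g\in V$ be integral on $Y$, and let $N$ be the least positive integer with $Ng\in\Lambda$. If $N$ were even, $Ng$ would be even on the test set and hence everywhere, contradicting minimality. So $N$ is odd, and it is invertible modulo powers of two.

\emph{Step 2: lifting.} Draw a test set. At level $j$ we maintain polynomially many elements of $\Lambda$ that we can evaluate modulo $2^j$, and whose span modulo $2^j$ contains every $\Psi_f$ with $f\in F$. At level $1$ the constant function suffices, because $\Psi_f\equiv1$ modulo $2$.

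To reach level $j+1$, apply Lemma~\ref{lem:lift} and add the monomials of degree at most one. Call the result $\mathcal L'$. Each $2^8\Psi_f$ is a combination of $\mathcal L'$ modulo $2^{j+9}$. For $j=1$ this follows from~\eqref{eq:expand}. For $j\ge2$ it follows from Lemma~\ref{lem:lift}(b) with $a=j$ and $c=1$.

Let $Y$ consist of the test set and a fresh sample. Using Step 1, compute generators for the group of combinations $g$ of $\mathcal L'$ that satisfy $g|_Y\in2^8\Lambda|_Y$ modulo $2^{j+9}$. This group contains every $2^8\Psi_f$.

The functions $g-2^8g'$, with $g$ in the span of $\mathcal L'$ and $g'\in\Lambda$, have at most $2^{(j+9)(|\mathcal L'|+k)}$ residues modulo $2^{j+9}$. By Proposition~\ref{prop:isolate}(c), each residue has degree at most $j+\log_2k$. Apply the fitting principle with $\theta=p^{j+\log_2k}$. It shows that each computed generator is congruent on the whole cube to $2^8g'$ for some $g'\in\Lambda$. Dividing the generators by $2^8$ gives the functions for level $j+1$.

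We stop at level $s+2$. Since $s=O(\log(k/\delta))$, all samples have polynomial size. We choose the sizes so that the total probability of a bad sample is at most $\delta/4$.

\emph{Step 3: recovery.} Let $g_1,\dots,g_N$ be the functions at level $s+2$, and let $a_{l,f}$ be the amplitude of $f$ in $g_l$. Apply Lemma~\ref{lem:hash} to each $g_l$, with the same matrix $W$. For $f\in F$ there are integers $m_l$ with $\Psi_f-\sum_lm_lg_l\in2^{s+2}\Lambda$. Amplitudes of elements of $\Lambda$ lie in $2^{-s}\Z$, so
\[
\sum_lm_l\,2^{s+1}a_{l,f}\equiv2^{s+1}\not\equiv0\pmod{2^{s+2}}.
\]
Hence $f$ is listed for some $l$, and we recover $F$.

Finally, choose $|F|$ points of the test set on which the matrix $(\Psi_f(x))$ is invertible, and solve for the amplitudes. By Cramer's rule, the entries of the inverse have absolute value at most $(k-1)!$. The error is therefore at most $k!\,2^{-\beta}$. The total failure probability is at most $3\delta/4$.
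\end{proof}

\subsection{Proof of Theorem~\ref{thm:worst}}\label{app:worst}
\begin{proof}
Independence implies $|F|\le(n+1)^r$, so we may assume $k\le(n+1)^r$. We proceed in rounds $t=0,\dots,B-1$. Before round $t$ we know a set $F'\subseteq F$ that contains every $f\in F$ with $\nu(c_f)<t$. Initially $F'$ is empty.

\emph{Fitting.} On a fresh sample, solve the following system for integers $\gamma_f$ and $m_S$:
\begin{equation}\label{eq:fit}
h(x)\equiv\sum_{f\in F'}\gamma_f\Psi_f(x)+2^t\sum_{|S|\le2r+1}(-2)^{|S|}m_Sx^S\pmod{2^{t+2r+2}}.
\end{equation}
By~\eqref{eq:expand}, one solution is $\gamma_f=c_f$ and $m_S=2^{-t}\sum_{f\in F\setminus F'}c_ff^S$. For any values of the unknowns, the difference between the two sides is integer-valued and $K$-sparse, with $K=k+(n+1)^{2r+1}$. There are at most $2^{(t+2r+2)K}$ residues of such differences. Proposition~\ref{prop:detect}(b) and the fitting principle now apply. With $n^{O(r)}\poly(B,\log(1/\delta))$ examples, except with probability $\delta/(2B)$, the solution we find satisfies~\eqref{eq:fit} on the whole cube.

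Put $\gamma_f=0$ for $f\notin F'$, and let $\Delta_f=c_f-\gamma_f$. Comparing the coefficients of $x^S$ and dividing by $(-2)^{|S|}$ gives
\[
\sum_{f\in F}\Delta_ff^S\equiv2^tm_S\pmod{2^{t+1}}\qquad\text{for }|S|\le2r+1 .
\]
In particular, $\sum_f\Delta_f\mathbf v(f)\equiv0$ modulo $2^t$. The vectors $\mathbf v(f)$ are independent modulo $2$, so repeated division by two shows that $2^t$ divides every $\Delta_f$. Therefore
\[
m_S\equiv\sum_{f\in E}f^S\pmod2,\qquad\text{where }E=\{f\in F:\ \Delta_f/2^t\text{ is odd}\}.
\]
The set $E$ contains every $f\in F\setminus F'$ with $\nu(c_f)=t$.

\emph{Decoding $E$.} We now work over $\F_2$. For $i\in[n]$ and $\epsilon\in\{0,1\}$, consider the matrix
\[
N_{i,\epsilon}=\sum_{f\in E:\ f_i=\epsilon}\mathbf v(f)\mathbf v(f)^\top .
\]
Its $(S,T)$ entry is $m_{S\cup T\cup\{i\}}$ if $\epsilon=1$, and $m_{S\cup T}+m_{S\cup T\cup\{i\}}$ if $\epsilon=0$. So these matrices are known. By independence, the column space of $N_{i,\epsilon}$ is the span of $\{\mathbf v(f):f\in E,\ f_i=\epsilon\}$.

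Again by independence, the column spaces of $N_{1,\epsilon_1},\dots,N_{l,\epsilon_l}$ have a nonzero intersection exactly when some $f\in E$ begins with $\epsilon_1,\dots,\epsilon_l$. Extending such prefixes one bit at a time lists $E$, with $O(nk)$ computations in dimension at most $(n+1)^r$. We add $E$ to $F'$ and go to the next round.

After the last round, $F'$ contains every frequency with nonzero amplitude. We draw a test set, with failure probability $\delta/2$, and solve for the amplitudes on it.

For (a), take $r=\lfloor\log_2k\rfloor$ and apply the result to $2^rh$. By Proposition~\ref{prop:isolate}(c) its amplitudes are integers, and their absolute values are less than $2^{B+r}$. For (b), let $k\le n^{\kappa}$ and take $r=\lfloor\kappa\rfloor+1$. For large $n$ we have $k\le(\lfloor n/r\rfloor/2)^r$. The failure probability in Proposition~\ref{prop:random} is then $o(1)$, provided $C$ is large in terms of $\kappa$.
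\end{proof}

\section{Limitations \& Future Work}\label{app:limits}

\subsection{Noise and approximate sparsity}
Theorems~\ref{thm:main} and~\ref{thm:worst} need an exactly sparse predictor and exact outputs, and Theorem~\ref{thm:real} tolerates only exponentially small errors. They do not cover a neural network that is merely close to a sparse function. The amplitudes of a tree ensemble are in general dependent, so only Theorem~\ref{thm:worst} applies to it directly. Some restriction on noise is to be expected: for $k=1$, flipping the sign of each output with constant probability gives the problem of learning parity with noise.

\subsection{The exponents}
Our results are asymptotic. The exponents are large, and we report no experiments. The number of examples is also far above the nearly linear bound of \cite{SK}. Reaching that bound efficiently was posed as a problem in \cite{KSDK}, and we do not resolve it.

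We do not know whether polynomial time is possible in the setting of Theorem~\ref{thm:main}. The following example suggests that a new idea would be needed. Let $F$ be a union of $k/2^\ell$ disjoint affine subspaces of dimension $\ell=\lfloor\frac12\log_2\log_2k\rfloor$. On each subspace, all amplitudes are congruent to $1$ modulo $2^\ell$ with probability $2^{-\ell2^\ell}=k^{-o(1)}$. So, typically, many of the subspaces leave no trace in the last $\ell$ bits of $h$, although their amplitudes are odd. This is an obstacle for our method and is not a lower bound for the problem.

\end{document}
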